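\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hR}{\widehat{\mathcal{R}}}
\newcommand{\eps}{\epsilon}
\newcommand{\dif}{\,\mathrm{d}}

\title{\textbf{Gradient flow on wide ReLU networks learns\\ intersections of halfspaces from polynomially many samples}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves that unmodified gradient flow (GF) on a wide two-layer ReLU network learns every intersection of $k$ halfspaces with margin $\gamma$, using a number of samples and an amount of time polynomial in all parameters. The flow runs on the empirical logistic risk from a Gaussian initialization. It trains all weights, uses no regularization or gradient noise, and is not assumed to converge. The input distribution is arbitrary up to an isotropic perturbation, provided the dimension exceeds a polynomial in $1/\gamma$. After a fixed randomized embedding of the inputs, it follows that GF learns DNF formulas, decision trees and juntas under every distribution, although every kernel has exponentially small margin on some DNF. The width is exponential in a power of the dimension. The main technical result is that ReLU training does not exhaust its supply of useful nodes: for any prescribed time and any halfspace containing only one label, a set of nodes of controlled size arrives at that halfspace at that time.
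\end{abstract}

\section{Introduction}

The question behind this paper is which functions a wide two-layer ReLU network can learn from polynomially many samples when the training method is left alone. The Neural Tangent Kernel (NTK) answers it for targets with a good kernel margin \citep{jacot}. Networks can represent far more with a good margin, and the hope has long been that gradient flow (GF) finds such representations once the width is large enough.

The general results in this direction each change the method or assume part of the conclusion. \citet{wei} obtain polynomial time by continually re-initializing a small fraction of infinitely many nodes. \citet{cb20} obtain the globally maximal margin, assuming that both the parameters and the dual variables converge. \citet{telgarsky} removes these assumptions at finite, exponential width, in two cases. In the first, the inner weights are forbidden to rotate. In the second, the Neural Collapse setting, the data lie in narrow and widely separated cones, each of which traps nearby nodes. That work asks whether similar guarantees survive when nodes rotate freely.

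The difficulty is that rotation can destroy good nodes. A wide initialization contains a node near every useful direction, but the early part of training may sweep all of them away before they are needed. For smooth activations a remnant survives, with mass exponentially small in the elapsed time. For the ReLU on a finite sample, a region of parameter space can be emptied completely.

This paper overcomes the difficulty whenever one of the two classes is cut out by a polytope. The contributions are as follows.

\begin{enumerate}
\item \textbf{Section~\ref{sec:main}: learning beyond the NTK.}
\begin{enumerate}
\item Theorem~\ref{thm:main}: on smoothed high-dimensional inputs, GF learns any intersection of $k$ halfspaces with margin, to test error $\eps$, with $\mathrm{poly}(d,k,1/\eps)$ samples and time. This holds at every sufficiently large finite width and for every solution of the nonsmooth flow. The data need not be clustered or symmetric.
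\item Corollary~\ref{cor:dnf}: after padding and perturbing the inputs, the same holds for DNF formulas under every distribution. Proposition~\ref{prop:kernel} recalls that kernel margins for this class are exponentially small.
\end{enumerate}
\item \textbf{Section~\ref{sec:tools}: feature selection with rotation.}
\begin{enumerate}
\item Lemma~\ref{lem:supply}: nodes which are inactive on almost all examples serve as delay lines, and deliver fresh copies of each facet at any requested time. The flow thus supplies for itself what \citet{wei} inject.
\item Lemma~\ref{lem:quiet}: the dual variables are nearly constant on most long windows of time. This replaces dual convergence.
\end{enumerate}
\end{enumerate}

The result does not assert margin maximization, and it does not cover all targets with a good network margin. Section~\ref{sec:open} discusses these and other limitations. The rest of this section covers related work and notation, and all proofs are in the appendices.

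\subsection{Further related work}

\paragraph{Global convergence at large width.}
The noiseless mean-field theory mostly shows that a limit of training, if one exists, is optimal \citep{cb18,wojtowytsch,petit}. Quantitative guarantees are available with Langevin noise, where they give nearly optimal sample complexity but in general exponential time \citep{mousavi}. They are also available when positions are trained much more slowly than masses \citep{chizat22}. Without such changes, infinite width does not by itself prevent ReLU training from stalling \citep{boursier}. Table~\ref{tab} compares the closest results. The final step of the present proof, in which a tiny mass of good nodes grows exponentially while the residuals stand still, is taken from \citet{cb18} and \citet{wei}.

\paragraph{Feature learning on structured data.}
Full trajectories have been analyzed for orthogonally separable data \citep{phuong}, for XOR on the hypercube \citep{glasgow}, and for certain single-index targets on the sphere \citep{mahankali}. The monotonicity of activations under positively correlated examples, which is used below, is familiar from the first of these. Distribution-free separations between trained networks and fixed features were recently obtained by \citet{barzilai}, with a network split into blocks, and by \citet{chen}, for specially constructed classes. Those networks are much smaller than the ones here. The present aim is instead to treat a whole standard class with the plain architecture.

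\paragraph{Intersections of halfspaces.}
This class has a long history in margin-based learning \citep{arriaga,klivans}. Under a standard assumption on local pseudorandom generators, neither it nor DNF can be learned in polynomial time \citep{daniely}. Superpolynomial width is therefore to be expected in any result with polynomial training time.

\begin{table}[t]
\centering\small
\begin{tabular}{l|l|l|l|l}
Reference & Method & Setting & Width & Time\\
\hline\hline
\citet{wei} & flow, re-initialization & differentiable nodes & $\infty$ & poly\\
\citet{cb20} & flow & convergence assumed & $\infty$ & $\infty$\\
\citet{mousavi} & Langevin & multi-index & exp & exp\\
\citet{telgarsky} & GF, no rotation & any network margin & exp & $\infty$\\
\citet{telgarsky} & GF & narrow cones & exp & $\infty$\\
Theorem~\ref{thm:main} & GF & polytopes, smoothed & exp & poly
\end{tabular}
\caption{Guarantees beyond the NTK for wide two-layer networks.}
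\label{tab}
\end{table}

\subsection{Notation}

The letters $C,C_1,C_2$ and the notation $O(\cdot)$, $\Omega(\cdot)$ involve only absolute constants.

\paragraph{Architecture and initialization.}
Inputs lie in $\R^{d+1}$, and their last coordinate is a constant which provides the hidden biases. With $\sigma(z)=\max\{0,z\}$ and $W=(a,V,b)$, the network is
\[
F(x;W)=b+\sum_{j=1}^m a_j\sigma(v_j^\top x).
\]
Initially $b=0$, and all other coordinates are independent centered Gaussians with variances in $[1/m,2/m]$. This is the mean-field scale, and it includes the variances of \citet{glorot}. It is smaller in the inner layer than the initialization of \citet{telgarsky}.

\paragraph{GF and dual variables.}
Given iid examples $((x_i,y_i))_{i=1}^n$ with $y_i\in\{\pm1\}$, put
\[
p_i=y_iF(x_i;W),\qquad \ell(p)=\ln(1+e^{-p}),\qquad \hR(W)=\frac1n\sum_i\ell(p_i),\qquad q_i=\frac{|\ell'(p_i)|}{n}\in\Big(0,\frac1n\Big).
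\]
A \emph{GF curve} is a locally absolutely continuous path $(W_t)_{t\ge0}$ which for almost every $t$ satisfies
\begin{equation}\label{eq:gf}
\dot a_j=\sum_i q_iy_i\sigma(v_j^\top x_i),\qquad
\dot v_j=a_j\sum_i q_iy_i\chi_{ij}x_i,\qquad
\dot b=\sum_iq_iy_i .
\end{equation}
Here $\chi_{ij}=\one[v_j^\top x_i>0]$, except that any value in $[0,1]$ is allowed when $v_j^\top x_i=0$. This includes every solution of the Clarke differential inclusion for $\hR$.

\paragraph{Margin and data assumptions.}
The first assumption places the negative examples inside a polytope and the positive examples outside it. By symmetry, the two labels may be exchanged.

\begin{assumption}\label{ass:margin}
There are unit vectors $\beta_1,\dots,\beta_k\in\R^{d+1}$ with $y_i\max_l\beta_l^\top x_i\ge\gamma$ for all $i$.
\end{assumption}

The network $\sum_l\sigma(\beta_l^\top x)-\gamma/2$ shows that such data have global margin $\Omega(\gamma/k)$ in the sense of \citet{telgarsky}. As in his Neural Collapse setting, each $\beta_l$ is active on only one label. Here, however, the examples it covers may be spread arbitrarily, and the negative class needs no such cover.

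The second assumption concerns only the inputs.

\begin{assumption}\label{ass:smooth}
Inputs have the form $x=(z+\xi,3/4)$. The vector $z\in\R^d$ has an arbitrary law with $\|z\|\le1/4$. The vector $\xi$ is independent of $z$ and rotation invariant, with $\rho\le\|\xi\|\le1/4$.
\end{assumption}

Along any fixed direction, the perturbation $\xi$ has typical size only $O(1/\sqrt d)$.

\section{Learning beyond the NTK}\label{sec:main}

\subsection{Polytopes}

The main result is as follows.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\eps,\delta,\gamma\in(0,1/2]$ and $k\ge1$ be given, let Assumption~\ref{ass:smooth} hold with $\rho>0$, and set $N=dk/(\eps\delta)$ and $T=N^{21}$. Suppose
\begin{equation}\label{eq:params}
n\ge N^{50},\qquad d\ge\frac{C\ln(n)^7}{\gamma^6\rho^8},\qquad m\ge\exp(d^{3/2}).
\end{equation}
Then the following holds with probability at least $1-\delta$ over the sample and the initialization. If the sample satisfies Assumption~\ref{ass:margin}, then every GF curve satisfies
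\begin{align*}
\hR(W_t)&\le\eps&&\text{for all }t\ge T,\\
\Pr[yF(x;W_t)\le0]&\le\eps&&\text{for all }t\in[T,NT].
\end{align*}
\end{theorem}

Neither the sample size nor the time depends on the width. The condition on $d$ involves $k$ and $1/\eps$ only through logarithms, so the polytope may have many more facets than there are dimensions. The exponents were chosen to keep the proof short, and are far from optimal.

\subsection{Boolean formulas}

Assumption~\ref{ass:smooth} and the lower bound on $d$ can always be arranged by the learner. Given $u\in\{\pm1\}^{d_0}$, let $z$ be $u/(4\sqrt{d_0})$ padded with zeros to dimension $d$, and draw $\xi$ uniformly from the sphere of radius $1/4$. This is done once for each training or test example. It depends on neither the target nor the distribution.

\begin{corollary}\label{cor:dnf}
Let $u\in\{\pm1\}^{d_0}$ have an arbitrary distribution. Let its label be given by a union, or an intersection, of $k$ halfspaces whose weights and thresholds are integers bounded by $B\ge1$ in absolute value. There are $d,n,T\le\mathrm{poly}(d_0,B,k,1/\eps,1/\delta)$ such that, at every width $m\ge\exp(d^{3/2})$, GF on $n$ embedded examples has test error at most $\eps$ at time $T$, with probability at least $1-\delta$.
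\end{corollary}

This covers DNF and CNF formulas with $k$ terms, and decision trees with $k$ leaves. It also covers all functions of $s$ variables, with $k=2^s$. In particular, $s$-sparse parity is learned with a power of $d_0$ that does not depend on $s$.

No guarantee in terms of a kernel margin can give such a result. This is a standard consequence of the theorem of \citet{razborov}.

\begin{proposition}\label{prop:kernel}
Let $d_0=k^3$, and let $\Phi$ map embedded inputs into the unit ball of a Hilbert space. There is a DNF $y(\cdot)$ with at most $k$ terms such that every unit vector $\theta$ satisfies
\[
\min_u\ y(u)\,\E_\xi\langle\theta,\Phi(x)\rangle\le2^{-\Omega(k)}.
\]
\end{proposition}

\section{Feature selection with rotation}\label{sec:tools}

This section states the lemmas behind Theorem~\ref{thm:main}. From here on, \eqref{eq:params} is in force, and $C$ is taken large enough. In particular $d$ exceeds any fixed constant, and $\ln N\le\ln n\le d^{1/7}$. Define
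\[
\iota=N^{-24},\qquad \mu=\frac6\rho\sqrt{\frac{\ln n}{d}} .
\]

\subsection{The sample and the initialization}

The optimization argument uses only three properties of the inputs.

\begin{lemma}\label{lem:data}
With probability at least $1-\delta/3$, the following hold.
\begin{enumerate}
\item[\textup{(D1)}] $\|x_i\|\le1$ and $x_i^\top x_j\ge1/4$ for all $i,j$.
\item[\textup{(D2)}] For every unit vector $v$ and every $\eta\ge0$, at most $(d\eta+\iota)n$ examples have $|v^\top x_i|\le\eta$.
\item[\textup{(D3)}] There are vectors $e_i$ with $\|e_i\|\le2/\rho$, $e_i^\top x_i=1$, and $|e_i^\top x_j|\le\mu$ for $j\ne i$.
\end{enumerate}
\end{lemma}

Once the functions $q_i(t)$ are given, the equations \eqref{eq:gf} for a single node are invariant under positive scaling. Call $\sqrt m\,(a_j,v_j)$ a \emph{scaled node}.

\begin{lemma}\label{lem:init}
With probability at least $1-\delta/3$, the following hold at time $0$.
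\begin{enumerate}
\item[\textup{(I1)}] $\|W_0\|^2\le d^2$, $\hR(W_0)\le1$, and $U:=\sum_j\max\{0,a_j^2-\|v_j\|^2\}\le e^{-d/20}$.
\item[\textup{(I2)}] Every ball in $\R^{d+2}$ of radius $\exp(-d^{1/3})$, whose center has norm at most $2\sqrt d$, contains at least $m\exp(-2d^{4/3})$ scaled nodes.
\end{enumerate}
\end{lemma}

The remaining lemmas are deterministic. They assume (D1)--(D3) and (I1)--(I2), and apply to any fixed GF curve.

\subsection{Quiet times}

Call $t\in(0,T-N^5]$ \emph{quiet} if
\[
\Big|\sum_iq_i(t)y_i\Big|\le N^{-4}
\qquad\text{and}\qquad
\sum_i|q_i(t')-q_i(t)|\le N^{-4}\quad\text{for all }t'\in[t,t+N^5].
\]

\begin{lemma}\label{lem:quiet}
The times in $[0,T]$ which are not quiet have measure at most $5T/N^2$.
\end{lemma}

Slow motion of the weights is not enough for this. The squared norm $\|W_t\|^2$ may be of order $t$, which exactly offsets the typical squared speed $1/t$. The proof instead bounds the change in $q$ by a Bregman divergence of the loss. By (D2), that divergence is controlled by the displacement of the weights, with a leading constant independent of their norm.

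\subsection{The supply of nodes}

The next lemma is the core of the paper.

\begin{lemma}\label{lem:supply}
Let $t_0\in(0,T]$, and let $\beta$ be a unit vector with $\beta^\top x_i\le-\gamma$ for every negative example. Then at time $t_0$ at least $m\exp(-2d^{4/3})$ scaled nodes $(a,v)$ satisfy
\[
5\le a\le\|v\|\le2\sqrt d
\qquad\text{and}\qquad
\max_i|v^\top x_i-\beta^\top x_i|\le\frac{3\gamma}4 .
\]
\end{lemma}

The guaranteed fraction of nodes does not decay with $t_0$. The proof has three steps.

\begin{enumerate}
\item \emph{Run one node backwards.} Place a node at $\beta+w$ at time $t_0$, where $w$ is a small Gaussian vector, and solve its equations back to time $0$. By (D1), all its preactivations decrease, so it never meets a negative example. It slows down as it sheds positive examples, and its path has length $O(1)$ however large $t_0$ is.

\item \emph{Bound the weight near the kink.} In forward time, nearby nodes separate at a rate given by the dual weight of examples with preactivation near zero. The direction $e_i$ from (D3) moves the $i$th preactivation and barely affects the others, and this remains true along the backward flow. Hence, on average over $w$, the weight within $\eta$ of the kink is at most $O(\eta\ln(n)/(\gamma\rho))$ times the active weight. The active weight is comparable to the speed of the node. The total separation is therefore governed by the length of the path, and not by its duration.

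\item \emph{Run a ball forwards.} If the examples at the kink ever carried most of the active weight, the flow could tear open a gap. A second use of (D3) shows that this is unlikely. A whole ball of initial conditions then follows the chosen path, and (I2) fills that ball with nodes.
\end{enumerate}

The proof uses nothing about the dual variables except $0<q_i\le1/n$ and a crude bound on the derivative of $\ln q_i$. They may oscillate throughout $[0,t_0]$.

If the supplied nodes correlated with the residual at a quiet time, they would grow exponentially for the whole window. This would contradict the linear bound on $\|W_t\|^2$, which gives the last lemma.

\begin{lemma}\label{lem:growth}
If $t_0$ is quiet and $\beta$ is as in Lemma~\ref{lem:supply}, then $\sum_{i:\beta^\top x_i\ge\gamma}q_i(t_0)\le N^{-2}$.
\end{lemma}

Summing over the $k$ facets bounds the dual weight of the positive class. The first condition in the definition of quiet times transfers the bound to the negative class, and Theorem~\ref{thm:main} follows.

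\section{Concluding remarks and open problems}\label{sec:open}

Wide ReLU networks trained by GF can learn a rich class beyond the reach of kernel margins, with no restriction on rotation. Several questions remain.

Lemma~\ref{lem:supply} needs the target node to be active on only one label. Does GF learn every target with a polynomial network margin in polynomial time, or can nodes whose halfspaces contain both labels be lost for an exponentially long time?

The test error is controlled only on a polynomial range of times. Is the limiting margin of GF within a polynomial factor of the global margin under Assumptions~\ref{ass:margin} and~\ref{ass:smooth}? Can the sample complexity be brought near that of the maximum margin network?

Lemma~\ref{lem:quiet} and the norm bound rely on the mean-field scale. It is open whether the theorem holds when $\|W_0\|^2$ is of order $m$.

Lastly, the nodes of Lemma~\ref{lem:supply} are selected with exponentially fine precision, so the proof does not extend directly to gradient descent with an inverse polynomial step size.

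\appendix

\section{Technical preliminaries}

\subsection{Concentration}

Two standard facts about a uniformly random unit vector $\zeta\in\R^d$ are used. For any fixed unit vector $u$, the variable $u^\top\zeta$ has density at most $\sqrt d/2$, and
\begin{equation}\label{eq:cap}
\Pr[|u^\top\zeta|\ge\lambda]\le2\exp(-d\lambda^2/2).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:data}]
Since $\|z+\xi\|\le1/2$, one has $\|x\|^2\le1/4+9/16$ and $x^\top x'\ge9/16-1/4$. This gives (D1).

For (D2), write a unit vector as $v=(v',c)$ with $c\in\R$. If $\|v'\|\le1/2$, then $|v^\top x|\ge3\sqrt3/8-1/4>1/3$. Otherwise, conditionally on $z$ and $\|\xi\|$, the density of $v^\top x$ is at most $\sqrt d/\rho\le d/2$. In both cases $\Pr[|v^\top x|\le\eta]\le d\eta$. Slabs have VC dimension $O(d)$. So with probability at least $1-\delta/6$, their empirical and true probabilities differ uniformly by $O(\sqrt{(d+\ln(1/\delta))/n})\le\iota$.

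For (D3), let $\bar e_i=(\xi_i/\|\xi_i\|^2,0)$. By \eqref{eq:cap} and a union bound, with probability at least $1-2n^{-2}$ the numbers $|\bar e_i^\top x_i-1|$ and $|\bar e_i^\top x_j|$, for $j\ne i$, are all at most $\mu/2\le1/2$. Take $e_i=\bar e_i/(\bar e_i^\top x_i)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
The variable $\|W_0\|^2$ has mean at most $2(d+2)$ and variance at most $8(d+2)/m$. Next, $\hR(W_0)\le\ln2+n^{-1}\sum_i|F(x_i;W_0)|$, and $\E F(x_i;W_0)^2\le4/m$. With $g,g_1,\dots,g_d$ independent standard Gaussians,
\[
\E U\le8\,\E\exp\Big(\Big(2g^2-\sum_lg_l^2\Big)\Big/8\Big)=8\sqrt2\,(5/4)^{-d/2}\le12e^{-d/9}.
\]
By the inequalities of Chebyshev and Markov, (I1) fails with probability $e^{-\Omega(d)}\le\delta/6$.

For (I2), let $\varrho=\exp(-d^{1/3})$. The ball of radius $2\sqrt d$ has a $(\varrho/2)$-net with at most $\exp(2d^{4/3})$ points. The ball of radius $\varrho/2$ around a net point contains a cube of side $\varrho/\sqrt{d+2}$. A scaled node therefore falls in it with probability at least
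\[
\big(\varrho/\sqrt{4\pi(d+2)}\big)^{d+2}e^{-3d}\ge2\exp(-2d^{4/3}).
\]
By Chernoff's bound, this ball receives fewer than $m\exp(-2d^{4/3})$ nodes with probability at most $\exp(-m\exp(-2d^{4/3})/4)$. Since $m\ge\exp(d^{3/2})$, a union bound over the net finishes the proof.
\end{proof}

\subsection{Basic properties of the flow}

If $z(t)$ is absolutely continuous, then $\dot z=0$ almost everywhere on $\{z=0\}$. Hence
\begin{equation}\label{eq:chain}
\frac{\mathrm d}{\mathrm dt}\sigma(v_j^\top x_i)=\chi_{ij}\dot v_j^\top x_i
\end{equation}
almost everywhere, whatever values $\chi_{ij}$ takes at the kink. The balancing identity in the next lemma is well known \citep{du}.

\begin{lemma}\label{lem:flow}
Assume \textup{(D1)} and \textup{(I1)}. Along any GF curve, each $a_j^2-\|v_j\|^2$ is constant, and almost everywhere
\[
\frac{\mathrm d}{\mathrm dt}\hR(W_t)=-\|\dot W_t\|^2,\qquad
\frac{\mathrm d}{\mathrm dt}(\|a\|^2+b^2)=2\sum_iq_ip_i\le1 .
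\]
Consequently $\int_0^\infty\|\dot W_t\|^2\dif t\le1$ and $\|W_t\|^2\le d^2+2t$. On any subinterval of $[0,T]$ of length at most $1/(8T)$, each $q_i$ varies by a factor of at most $2$.
\end{lemma}

\begin{proof}
The identities follow from \eqref{eq:gf} and \eqref{eq:chain}, and the inequality from $p/(1+e^p)\le1/e$. Thus $\|a\|^2+b^2$ and $\|V\|^2$ each grow by at most $t$. On $[0,T]$, one has $|\frac{\mathrm d}{\mathrm dt}\ln q_i|\le|\dot p_i|\le1+\|W_t\|^2\le4T$, which gives the last claim.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the events of Lemmas~\ref{lem:data} and~\ref{lem:init}, and suppose Assumption~\ref{ass:margin} holds. Every $\beta_l$ satisfies the hypothesis of Lemma~\ref{lem:growth}, and every positive example has $\beta_l^\top x_i\ge\gamma$ for some $l$. So at a quiet time the positive examples have total dual weight at most $k/N^2$, and the negative examples at most $k/N^2+N^{-4}$. At any time $\sum_iq_i\le1$. Lemma~\ref{lem:quiet} now gives
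\[
\frac1T\int_0^T\sum_iq_i\dif t\le\frac{8k}{N^2}\le\frac{8\eps^2}{d^2}.
\]

With $r=|\ell'(p)|$, direct calculation gives
\[
\ell(p)+rp=-r\ln r-(1-r)\ln(1-r)\le2\sqrt r .
\]
Average this over examples and times. Jensen's inequality and Lemma~\ref{lem:flow} then yield, for every $t\ge T$,
\begin{equation}\label{eq:train}
\hR(W_t)\le\frac1T\int_0^T\hR(W_{t'})\dif t'\le\frac{2\sqrt8\,\eps}{d}+\frac{\|a(0)\|^2}{2T}\le\frac{7\eps}d .
\end{equation}

For $t\le NT$, Lemma~\ref{lem:flow} gives $|b|+\sum_j|a_j|\|v_j\|\le3N^{22}$. Networks of any width obeying this bound have Rademacher complexity $O(N^{22}/\sqrt n)$. Apply the standard generalization bound \citep{bartlett} to the bounded Lipschitz loss $\min\{1,\ell/\ln2\}$, which dominates the zero-one loss. With probability at least $1-\delta/3$, all these networks satisfy
\[
\Pr[yF(x;W)\le0]\le\frac{\hR(W)}{\ln2}+O\bigg(\frac{N^{22}+\sqrt{\ln(1/\delta)}}{\sqrt n}\bigg).
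\]
By \eqref{eq:train} and $n\ge N^{50}$, the right side is at most $\eps$ for $W=W_t$ with $t\in[T,NT]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dnf}]
Negating the labels together with $(a,b)$ preserves the flow and the law of the initialization, so it suffices to treat a union. For a halfspace $\{w^\top u\ge c\}$ with integer coefficients, the function $w^\top u-c+1/2$ has absolute value at least $1/2$ on the cube. It is a linear function of $(z,3/4)$ whose coefficient vector has norm at most $6d_0B$. After normalization, the unperturbed inputs satisfy Assumption~\ref{ass:margin} with margin $2\gamma$, where $\gamma=1/(24d_0B)$.

Apply Theorem~\ref{thm:main} with $\rho=1/4$, failure probability $\delta/2$, and $n=\lceil N^{50}\rceil$. Condition \eqref{eq:params} holds for some $d\ge d_0$ which is polynomial in $d_0$, $B$ and $\ln(k/(\eps\delta))$. By \eqref{eq:cap}, the perturbed sample has margin $\gamma$ except with probability $2nk\exp(-8d\gamma^2)\le\delta/2$.
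\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
\citet{razborov} prove that the sign matrix of $\bigwedge_{l\le k}\bigvee_{j\le k^2}(u_{lj}\wedge u'_{lj})$, indexed by $(u,u')$, has sign-rank $2^{\Omega(k)}$. After negation, each column is a DNF in $u$ with at most $k$ terms. Suppose every column has margin at least $\gamma'>0$ for the features $\E_\xi\Phi(x)$. The Johnson--Lindenstrauss lemma, applied to the $2^{d_0}$ features and the $2^{d_0}$ predictors, bounds the sign-rank by $O(d_0/\gamma'^2)$. Hence $\gamma'\le2^{-\Omega(k)}$.
\end{proof}

\section{Proofs for Section~\ref{sec:tools}}

\subsection{Quiet times}

\begin{proof}[Proof of Lemma~\ref{lem:quiet}]
Fix $t\in(0,T-N^5]$ at which \eqref{eq:gf} holds, and $t'\in[t,t+N^5]$. Write $\Delta=W_{t'}-W_t$. Quantities without a time argument are evaluated at $t$. Since $\ell$ is convex and $\ell'$ is $(1/4)$-Lipschitz,
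\[
2(\ell'(p')-\ell'(p))^2\le\ell(p')-\ell(p)-\ell'(p)(p'-p).
\]
Average over the examples, and use Cauchy--Schwarz and $\hR(W_{t'})\le\hR(W_t)$, to get
\begin{equation}\label{eq:bregman}
2\Big(\sum_i|q_i(t')-q_i|\Big)^2\le\sum_iq_i\,(p_i(t')-p_i).
\end{equation}

Expand the right side around $W_t$. The linear term is $\langle\dot W_t,\Delta\rangle$. The terms containing both $\Delta a_j$ and $\Delta v_j$ total at most $\|\Delta\|^2/2$. For each node $j$, what remains is at most
\[
|a_j|\,\|\Delta v_j\|\cdot\frac1n\,\#\{i:|v_j^\top x_i|\le\|\Delta v_j\|\}.
\]
If $|a_j|\le2\|v_j\|$, then by (D2) this is at most $2d\|\Delta v_j\|^2+\iota|a_j|\|\Delta v_j\|$. The other nodes satisfy $a_j^2\le\frac43(a_j^2-\|v_j\|^2)$. By the balancing identity, they contribute at most $2\sqrt U\|\Delta\|$ in total. The right side of \eqref{eq:bregman} is therefore at most
\[
\|\dot W_t\|^2+3d\|\Delta\|^2+\iota^2\|a\|^2+U\le Q(t)+N^{-8},
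\]
where
\[
Q(t):=\|\dot W_t\|^2+3dN^5\int_t^{t+N^5}\|\dot W_{t''}\|^2\dif t'' .
\]

If $Q(t)\le N^{-8}$, then $t$ is quiet, because also $|\sum_iq_iy_i|=|\dot b|\le\|\dot W_t\|$. By Lemma~\ref{lem:flow}, $\int_0^\infty Q\le1+3dN^{10}\le4N^{11}$. So $Q>N^{-8}$ on a set of measure at most $4N^{19}$. Adding the final interval of length $N^5$ gives the claim.
\end{proof}

\subsection{The supply of nodes}

This subsection proves Lemma~\ref{lem:supply}. The functions $q_i(t)$ are those of the given GF curve, and are held fixed. Indices $i,j$ range over the \emph{positive} examples unless stated otherwise. Set
\[
L=2\sqrt{\ln n},\qquad s=\frac{\gamma}{2L},\qquad \kappa=\frac{s\rho}{2L}=\frac{\gamma\rho}{16\ln n},\qquad h=n^{-3}.
\]
By \eqref{eq:params}, the ratio $\mu/\kappa^3$ can be made smaller than any given absolute constant by enlarging $C$. Also $1/d\le\kappa\le1/\ln n$, and $\int_0^Tq_i\le T/n\le\mu^2$.

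For $l\in\{1,2,3\}$, let $G_l$ be the set of $w\in\R^{d+1}$ such that
\[
|w^\top x_i|\le lsL\quad\text{and}\quad|w^\top e_i|\le lsL\|e_i\|\qquad\text{for all $n$ examples.}
\]
Probabilities and expectations below refer to an auxiliary vector $w\sim\mathcal N(0,s^2I)$. A union bound gives $\Pr[G_1]\ge1-4/n$.

\paragraph{The reference path.}
For $w\in G_3$, define a path on $[0,t_0]$ by the terminal condition $(a,v)(t_0)=(6,\beta+w)$ and the equations
\begin{equation}\label{eq:ref}
\dot a=\sum_jq_j\sigma(z_j),\qquad \dot v=a\sum_jq_j\chi_jx_j,\qquad\text{where } z_j=v^\top x_j,\quad\chi_j=\one[z_j>0].
\end{equation}
It is constructed backwards in time. The system is linear while the active set is fixed, and an example is removed from that set when its preactivation $z_j$ reaches zero. Define the active weight and the weight near the kink by
\[
A=\sum_jq_j\chi_j,\qquad S_\eta=\sum_jq_j\one[0<z_j\le\eta].
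\]
As long as $a>0$, (D1) shows that the preactivation of every example, of either label, satisfies
\begin{equation}\label{eq:speed}
aA/4\le\dot z_j\le aA .
\end{equation}
So a removed example never returns. All preactivations are at most $2$ at time $t_0$, and hence also earlier. Applying \eqref{eq:speed} to an example which stays active longest gives $\int aA\le8$. Moreover $0\le\frac{\mathrm d}{\mathrm dt}a^2\le4aA$, so $a^2$ never drops below $36-32$. The path therefore exists on all of $[0,t_0]$, depends measurably on $w$, and satisfies
\begin{equation}\label{eq:length}
2\le a\le6,\qquad\int_0^{t_0}A\dif t\le4,\qquad\|v(t)-\beta-w\|\le8 .
\end{equation}

Let $\mathcal H=\{2^lh:0\le l\le\lceil\log_2(2/h)\rceil\}$, which has at most $6\ln n$ elements, and define
\[
J(t)=\sum_{\eta\in\mathcal H}\frac1\eta\int_t^{t_0}S_\eta\dif t' .
\]
Then $\int_t^{t_0}S_\eta\le2\eta J(t)$ for every $\eta\in[h,2]$.

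The first step compares two paths whose endpoints differ along $e_i$.

\begin{lemma}\label{lem:two}
Let $w$ and $\tilde w=w+\Delta e_i$ lie in $G_3$, with $\Delta>0$, and mark the path of $\tilde w$ with tildes. There is an absolute constant $C_1$ such that, for all $t\in[0,t_0]$,
\begin{equation}\label{eq:coarse}
|\tilde z_i-z_i-\Delta|\le\sqrt{C_1\mu\Delta},\qquad|\tilde z_j-z_j|\le\sqrt{C_1\mu\Delta}\quad(j\ne i).
\end{equation}
If in addition $\Delta\ge h$, and both $z_i(t)$ and $\tilde z_i(t)$ are positive, then
\begin{equation}\label{eq:fine}
|\tilde z_i-z_i-\Delta|\le\Delta\sqrt{C_1\mu\,(1+J(t)+\tilde J(t))}.
\end{equation}
\end{lemma}

\begin{proof}
Note that $\Delta=(\tilde w-w)^\top x_i\le3\gamma\le2$. Put $\alpha=\tilde a-a$, $u=\tilde v-v-\Delta e_i$ and $D^2=\alpha^2+\|u\|^2$, so that $D(t_0)=0$. Let a prime denote $-\mathrm d/\mathrm dt$. From \eqref{eq:ref} and (D3),
\begin{align*}
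|\alpha'|&\le(A+\tilde A)(\|u\|+\mu\Delta)+q_i\Delta,\\
u^\top u'&\le|\alpha|\,\|u\|\,\tilde A-a\sum_jq_j(\tilde\chi_j-\chi_j)(\tilde z_j-z_j-\Delta e_i^\top x_j).
\end{align*}
The activation is monotone, so $(\tilde\chi_j-\chi_j)(\tilde z_j-z_j)=|\tilde\chi_j-\chi_j|\,|\tilde z_j-z_j|$. An index $j\ne i$ can thus make a positive contribution only if the activations disagree and $|\tilde z_j-z_j|<\mu\Delta$. In that case one of $z_j,\tilde z_j$ lies in $(0,\Delta]$, and the contribution is at most $6q_j\mu\Delta$. The index $i$ contributes at most $6q_i\Delta|\tilde\chi_i-\chi_i|$. Altogether,
\begin{align*}
(D^2)'\le{}&\big(3(A+\tilde A)+q_i\big)D^2+\big(\mu^2(A+\tilde A)+q_i\big)\Delta^2\\
&+12\mu\Delta(S_\Delta+\tilde S_\Delta)+12q_i\Delta|\tilde\chi_i-\chi_i|.
\end{align*}
Gr\"onwall's inequality and \eqref{eq:length} give
\[
D(t)^2\le e^{25}\Big(9\mu^2\Delta^2+12\mu\Delta\int_t^{t_0}(S_\Delta+\tilde S_\Delta)+12\Delta\int_t^{t_0}q_i|\tilde\chi_i-\chi_i|\Big).
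\]
Using $S_\Delta\le A$ and $\int q_i\le\mu^2$ gives $D^2=O(\mu\Delta)$, and \eqref{eq:coarse} follows.

If $z_i(t)$ and $\tilde z_i(t)$ are positive, then both stay positive on $[t,t_0]$, so the last integral vanishes. If also $\Delta\ge h$, the other integral is at most $2\Delta(J(t)+\tilde J(t))$. This gives \eqref{eq:fine}.
\end{proof}

The second step averages over $w$. Divide $[0,t_0]$ into $\lceil8T^2\rceil$ equal intervals, and call their endpoints \emph{grid times}. There are at most $n$ grid times, and consecutive ones are at most $1/(8T)$ apart.

\begin{lemma}\label{lem:good}
There are $K=O(\ln(n)/\kappa)$ and $w\in G_1$ with $10\le\|w\|\le\sqrt d$ whose path has the following properties.
\begin{enumerate}
\item[\textup{(P1)}] $\int_0^{t_0}S_h\dif t\le Kh$.
\item[\textup{(P2)}] $\int_0^{t_0}S_h\,\one[A\le10\iota]\dif t\le h/100$.
\item[\textup{(P3)}] No $z_j$ lies in $(0,h]$ at a grid time, and no $z_j(t_0)$ lies in $[-h,h]$.
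\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A comparison along lines.} Fix $i$ and write $w=w^\perp+\lambda e_i$ with $w^\perp\perp e_i$. Then $\lambda$ is Gaussian and independent of $w^\perp$, with standard deviation $s_i=s/\|e_i\|\ge L\kappa$. On $G_2$ one has $|\lambda|\le2Ls_i$. The log-density of $\lambda$ therefore changes by at most $5$ within distance $2\kappa$ of any such point.

Call an event $E\subseteq G_2$ \emph{$\eta$-thin} if, for every $w^\perp$, its set of values of $\lambda$ has diameter at most $2\eta$. Call $w+\Delta e_i$, for $\Delta\in[\kappa,2\kappa]$, a \emph{shift} of $w$. If $E$ is $\eta$-thin with $\eta\le\kappa$, and $E'$ contains all shifts of its points, then integrating along each line gives
\begin{equation}\label{eq:line}
\Pr[E]\le C_2\,\frac\eta\kappa\,\Pr[E'],\qquad C_2=2e^{10}.
\end{equation}
A shift moves $w$ by at most $4\kappa/\rho\le sL$, so it maps $G_l$ into $G_{l+1}$. Since $\kappa\ge4C_1\mu$, \eqref{eq:coarse} shows that a shift increases $z_i(t)$ and changes every other $z_j(t)$ by at most
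\[
\eta_1:=\sqrt{2C_1\mu\kappa}\in[2C_1\mu,\kappa].
\]

\emph{Two thin events.} Set $K=2400\,C_2\ln(n)/\kappa$. Since $\mu/\kappa^3$ is small, $C_1\mu(1+2K)\le1/4$. Fix a time $t$, and consider
\begin{align*}
E_{i,\eta}&=\{w\in G_1:\ J(t)\le K,\ 0<z_i(t)\le\eta\}\qquad(\eta\ge h),\\
\bar E_i&=\{w\in G_2:\ 0<z_i(t)\le\eta_1\}.
\end{align*}
If two points of $E_{i,\eta}$ differed by $\Delta e_i$ with $\Delta>2\eta$, then \eqref{eq:fine} would give $\tilde z_i-z_i\ge\Delta/2>\eta$, which is impossible. So $E_{i,\eta}$ is $\eta$-thin. In the same way, \eqref{eq:coarse} and $\eta_1\ge2C_1\mu$ show that $\bar E_i$ is $\eta_1$-thin.

Let $\bar A(t)=\E[\one_{G_3}A(t)]$, so that $\int_0^{t_0}\bar A\le4$. Apply \eqref{eq:line} to each event with $E'=\{w\in G_3:z_i(t)>0\}$, multiply by $q_i(t)$, and sum over $i$. This gives
\begin{equation}\label{eq:slab}
\E\big[\one_{G_1}\one[J\le K]\,S_\eta\big]\le C_2\frac\eta\kappa\bar A\quad(\eta\ge h),
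\qquad
\E\big[\one_{G_2}S_{\eta_1}\big]\le C_2\frac{\eta_1}\kappa\bar A .
\end{equation}
For $\eta>\kappa$ the first bound holds simply because $S_\eta\le A$.

\emph{Property \textup{(P1)}.} Divide the first bound in \eqref{eq:slab} by $\eta$, sum over $\mathcal H$, and integrate in time. The result is
\[
\E\big[\one_{G_1}\min\{J(0),K\}\big]\le24\,C_2\ln(n)/\kappa=K/100 .
\]
So the event $G=G_1\cap\{J(0)\le K\}$ has probability at least $0.98$. On $G$, (P1) holds, and $J(t)\le K$ for every $t$.

\emph{Property \textup{(P2)}.} Suppose $w\in E_{i,h}$ and $A(t)\le10\iota$. After a shift, any $j\ne i$ with $\tilde z_j>\eta_1$ was already active before the shift. Hence $\tilde A\le\tilde S_{\eta_1}+10\iota+1/n$. So \eqref{eq:line} applies to $E_{i,h}\cap\{A\le10\iota\}$ with
\[
E'=\{w\in G_2:\ z_i>0,\ A\le S_{\eta_1}+11\iota\}.
\]
Multiplying by $q_i$ and summing gives
\[
\E\big[\one_G\,\one[A\le10\iota]\,S_h\big]\le C_2\frac h\kappa\Big(\E\big[\one_{G_2}S_{\eta_1}\big]+11\iota\Big).
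\]
By \eqref{eq:slab}, the time integral of the right side is
\[
h\cdot O\Big(\sqrt{\mu/\kappa^3}+\iota T/\kappa\Big)\le10^{-4}h .
\]
By Markov's inequality, (P2) fails on a part of $G$ of probability at most $0.01$.

\emph{Property \textup{(P3)} and the norm.} By \eqref{eq:line}, $\Pr[E_{i,h}]\le C_2h/\kappa$ at each time. So the first part of (P3) fails on a part of $G$ of probability at most $C_2n^2h/\kappa\le0.01$. Each $z_j(t_0)$ is Gaussian with standard deviation at least $s/2$, so the second part fails with probability at most $2nh/s\le0.01$. Lastly, $s\le1/8$ and $s\sqrt d\ge20$, so $10\le\|w\|\le\sqrt d$ with probability at least $0.99$. All the requirements thus hold together with positive probability.
\end{proof}

Fix this $w$ from now on. By \eqref{eq:length}, $\|v\|\ge1$ along its path. Then (D2) gives $S_h\le dh+\iota\le2\iota$ at all times. The third step shows that examples cross the kink without dominating the active weight.

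\begin{lemma}\label{lem:cross}
At all times $S_{h/2}\le A/2$. Moreover, there are numbers $\pi_j\ge0$ with $\sum_j\pi_j\le768K$ such that $q_j(t)\le\pi_jA(t)$ whenever $|z_j(t)|\le h/400$.
\end{lemma}

\begin{proof}
By (P3), any interval on which some fixed $z_j$ stays in $(0,h]$ contains no grid time. Its length is then at most $1/(8T)$, and by Lemma~\ref{lem:flow} all dual variables vary on it by a factor of at most $2$.

Suppose $S_{h/2}(t)>A(t)/2$. Let $t'$ be the first time with $\int_t^{t'}aA=h/2$. It exists, because the examples counted by $S_{h/2}(t)$ must have preactivation above $h$ at time $t_0$. By \eqref{eq:speed}, these examples stay in $(0,h]$ throughout $[t,t']$. Any example above $h$ during this interval was above $h/2$ at time $t$. So on $[t,t']$,
\[
A-S_h\le2\big(A(t)-S_{h/2}(t)\big)<2S_{h/2}(t)\le4S_h .
\]
Hence $A\le5S_h\le10\iota$ on $[t,t']$, and $\int_t^{t'}S_h\ge\frac1{30}\int_t^{t'}aA=h/60$. This contradicts (P2), and proves the first claim.

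If $|z_j|>h/400$ at all times, put $\pi_j=0$. Otherwise, (P3) and monotonicity give $z_j(0)\le0$ and $z_j(t_0)>h$. Let $t_j$ be the last zero of $z_j$, and let $A_j=A(t_j)$.

\emph{After $t_j$.} Let $t_j'$ be the first time with $\int_{t_j}^{t_j'}aA=h/2$. On $(t_j,t_j']$ one has $0<z_j\le h/2$, and $z_j(t_j')\ge h/8$. Any example above $h/2$ during this interval was active at $t_j$. The first claim therefore gives $A\le2(A-S_{h/2})\le4A_j$ on the interval, and clearly $A\ge A_j/2$ there too. It follows that $A_j>0$ and
\begin{equation}\label{eq:duration}
\frac h{48A_j}\le t_j'-t_j\le\frac1{8T}.
\end{equation}
In particular,
\[
\int_0^{t_0}q_j\one[0<z_j\le h]\dif t\ge\frac{h\,q_j(t_j)}{96A_j}.
\]
Put $\pi_j=8q_j(t_j)/A_j$. Summing the last display over $j$ and using (P1) gives $\sum_j\pi_j\le768K$.

\emph{Before $t_j$.} Consider a time $t\in[t_j-1/(8T),t_j]$ with $t\ge0$ and $z_j(t)\ge-h/400$. By \eqref{eq:speed}, $\int_t^{t_j}aA\le h/100$. So the examples above $h/2$ at time $t_j$ are active at time $t$, and $A(t)\ge A_j/4$. This cannot persist for the full duration $1/(8T)$. If it did, \eqref{eq:speed} and \eqref{eq:duration} would force $z_j$ to change by at least $A_j/(64T)\ge h/384$.

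Thus every time with $|z_j|\le h/400$ lies within $1/(8T)$ of $t_j$. At such a time $q_j\le2q_j(t_j)$ and $A\ge A_j/4$, so $q_j\le\pi_jA$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:supply}]
By \eqref{eq:length}, the reference path starts at a point of norm at most $2\sqrt d$. By (I2), at least $m\exp(-2d^{4/3})$ scaled nodes start within $\exp(-d^{1/3})$ of it. Let $(\hat a,\hat v)$ be one of them, let $\hat z_j=\hat v^\top x_j$, and let $D(t)$ be its distance from the reference path. Work on the longest initial subinterval of $[0,t_0]$ on which $D\le h/400$.

On a negative example, the reference preactivation is at most $-\gamma/2$ at time $t_0$, and hence at all earlier times. So the true node is inactive on all negative examples. It also has $1\le\hat a\le7$, and it is active on every example with $z_j>h/2$. By (D1) and Lemma~\ref{lem:cross}, each $\hat z_j$ increases at rate at least $A/8$. By \eqref{eq:speed}, so does each $z_j$.

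The two activations on example $j$ can differ only during the interval
\[
I_j=\big\{t:\min\{z_j,\hat z_j\}\le0\le\max\{z_j,\hat z_j\}\big\}.
\]
If $I_j$ is nonempty, let $\tau_j$ be its left endpoint. At time $\tau_j$ the smaller preactivation is at least $-D(\tau_j)$, so $\int_{I_j}A\le8D(\tau_j)$. On $I_j$ one has $|z_j|\le D\le h/400$. Lemma~\ref{lem:cross} therefore gives
\[
\int_{I_j}q_j\dif t\le8\pi_jD(\tau_j).
\]
Subtracting \eqref{eq:ref} from \eqref{eq:gf} gives $\dot D\le2AD+8\sum_jq_j\one[t\in I_j]$ almost everywhere. Consequently
\[
D(t)\le D(0)+2\int_0^tAD\dif t'+64\sum_{j:\tau_j<t}\pi_jD(\tau_j).
\]
Apply Gr\"onwall's inequality for the measure with density $2A$ and atoms $64\pi_j$ at the times $\tau_j$. It yields
\[
D(t)\le D(0)\exp\Big(8+64\sum_j\pi_j\Big)\le\exp\big(-d^{1/3}+O(K)\big).
\]
By \eqref{eq:params}, $K+\ln(1/h)=O(\ln(n)^2/(\gamma\rho))=O(d^{2/7})$. So the right side is strictly smaller than $h/400$, and the bound holds on all of $[0,t_0]$.

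At time $t_0$ the node is therefore within $h/400$ of $(6,\beta+w)$. Since $10\le\|w\|\le\sqrt d$, and $|w^\top x_i|\le\gamma/2$ for all $n$ examples, the stated inequalities follow.
\end{proof}

\subsection{Growth}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Sums now range over all examples. Suppose the claim fails, and define
\[
f(v)=\sum_iq_i(t_0)y_i\sigma(v^\top x_i),\qquad\phi(v)=\frac{f(v)}{\|v\|}.
\]
Let $(a,v)$ be one of the scaled nodes given by Lemma~\ref{lem:supply}. At time $t_0$ it is inactive on the negative examples, and $v^\top x_i\ge\gamma/4$ whenever $\beta^\top x_i\ge\gamma$. Hence
\[
\phi(v(t_0))\ge\frac{\gamma}{8N^2\sqrt d}\ge2N^{-3}.
\]
Also $|a|\le\|v\|$ at time $t_0$, and so at all times by Lemma~\ref{lem:flow}.

For $t\in[t_0,t_0+N^5]$, let $\chi_i(t)$ be this node's activations in \eqref{eq:gf}, and put
\[
g=\sum_iq_i(t_0)y_i\chi_i(t)x_i,\qquad\hat g=\sum_iq_i(t)y_i\chi_i(t)x_i .
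\]
Then $f(v)=g^\top v$, $\dot v=a\hat g$ and $\dot a=\hat g^\top v$. Since $t_0$ is quiet, $\|g-\hat g\|\le N^{-4}$. Let $\Pi$ be the projection orthogonal to $v$. As long as $a>0$, \eqref{eq:chain} gives
\[
\frac{\mathrm d}{\mathrm dt}\phi(v)=\frac a{\|v\|}\langle\Pi g,\Pi\hat g\rangle\ge\frac a{\|v\|}\big(\|\Pi g\|^2-N^{-4}\|\Pi g\|\big)\ge-\frac{N^{-8}}4 .
\]
Thus $\phi(v)\ge N^{-3}$ within the window, and
\[
\dot a\ge\big(\phi(v)-N^{-4}\big)\|v\|\ge\frac a{2N^3}.
\]
So $a$ stays positive throughout, and $a(t_0+N^5)^2\ge\exp(N^2)$. Summing over the supplied nodes and undoing the scaling by $\sqrt m$ gives
\[
\|W_{t_0+N^5}\|^2\ge\exp\big(N^2-2d^{4/3}\big)>d^2+2T .
\]
This contradicts Lemma~\ref{lem:flow}.
\end{proof}

\end{document}
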